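# Sharp Limits on Resource-Constrained Adaptive Tracking of Faint Targets in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newstadt, Wei and Hero bounded the gain of adaptive over uniform sensing of moving targets by means of oracles that disclose target locations. We determine the long-run gain attainable without an oracle for one target of constant amplitude. The target performs a lazy nearest-neighbor walk, with fixed holding probability, on a ring of $Q$ cells or on the line. Let $\beta^2$ be the full-budget signal-to-noise ratio per mean holding time. There is a universal constant $\kappa\in(0,1/\pi]$ with the following property as $\beta\to0$, $Q\to\infty$ and $\beta\log Q\to B$. If $\kappa B<1$, the best policy places asymptotically $1/(1-\kappa B)$ times as much effort on the target as uniform allocation. If $\kappa B>1$, it places a fraction $\exp(-(1+o(1))/(\kappa\beta))$ of its effort on the target. For a Gaussian amplitude and a fixed budget, the optimal gain in the cost used by the oracle analysis is then asymptotic to a constant times $\log Q$, whereas the oracle gain is linear in $Q$. This upper bound holds for any number of independent targets. The constant $\kappa$ is characterized by a control problem but is not evaluated.

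## I. Introduction

Adaptive sensing uses past observations to direct a limited budget toward the few cells that contain targets. Policies and guarantees for static targets are given in [2], [3]. Newstadt, Wei and Hero [1] extended the framework to targets that occupy a fraction $p_0$ of the cells and stay in place with probability $\pi_0$. For constant amplitudes, their semi-omniscient oracle yields a gain bound of about $\pi_0/p_0$. They ask for bounds finer than the oracle bounds, and for minimum detectable amplitudes.

An oracle hides the cost of locating a faint target. This cost matters because the Gaussian prior of [1] gives positive density to amplitudes near zero, and poorly tracked targets dominate the mean squared error. We determine it to first order for one target in the two-neighbor geometry, the default in the simulations of [1].

Several related problems have been studied. Castro and Tánczos [4] treat adaptive detection of components that jump to uniformly random locations, so no geometry is involved. Kim and Lamacraft [5], Gerbino et al. [6], and McCulloch and Nahum [7] use directed polymers to study the tracking of a random walk when every cell is observed at every stage. Protocols that save effort by using past observations are raised as a question in [6]. A sensor parked on one cell gives a Gaussian version of random coin tossing [8], [9]. Its likelihood ratio is the partition function of a marginal pinning model, whose characteristic scale is exponential in $1/\beta^2$ by work of Berger and Lacoin [10].

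We show that with optimal steering the relevant scale is $\exp((1+o(1))/(\kappa\beta))$, and we find the limiting gain on rings smaller than this scale. The main tool is an asymptotically sharp cubic inequality for a heat equation driven by controlled noise. It gives the converse directly, and its second variation shows that a nested policy attains the converse.

Section II states the model and defines $\kappa$. Section III constructs the policies. Section IV contains the bounds, including the main results, Theorems 1 and 2. Section V discusses their scope. Longer proofs are in the appendices.

## II. Problem formulation

The cells form the ring $\mathcal X=\mathbb Z/Q\mathbb Z$, or the line $\mathbb Z$ when $Q=\infty$. At each stage $t=0,1,\dots$ the target $X_t$ moves to each neighbor with probability $\nu/2$, where $\nu=1-\pi_0$. Its $n$-step kernel is $p_n$. The initial position is uniform on the ring and is $0$ on the line.

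**Assumption 1.** The probability $\pi_0\in(0,1)$ is fixed, the amplitude $\theta$ is constant in time, and there are no births or deaths.

Constants $c,C>0$ may depend on $\nu$. Other dependences are shown by subscripts.

A policy divides the per-stage budget $\Lambda$ into fractions $w_t(x)\ge0$ with $\sum_xw_t(x)\le1$. It may use earlier observations and independent randomness. After division by the noise level $\sigma$, the observations of [1] are

$$y_t(x)=\vartheta\sqrt{w_t(x)}\,\mathbf 1\{X_t=x\}+n_t(x),\qquad \vartheta=\frac{\theta\sqrt\Lambda}{\sigma},\qquad \beta=\frac{|\vartheta|}{\sqrt\nu},$$

with i.i.d. standard normal noise. We call $\sum_{t<T}w_t(X_t)$ the number of *hits*. For known amplitude, the optimal hit fraction is

$$\eta(\beta,Q)=\limsup_{T\to\infty}\frac1T\sup_{\text{policies}}\mathbb E\sum_{t<T}w_t(X_t).$$

The sign of $\vartheta$ is immaterial here, so we take $\vartheta>0$. Three facts are immediate.

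- **(F1)** $\eta$ is nondecreasing in $\beta$, since a policy can add noise to its observations.
- **(F2)** On the ring, the limit superior is a supremum over $T$, and $\eta\ge1/Q$. Indeed, a policy can be repeated after independent uniform rotations.
- **(F3)** For every $T$, $T\eta$ is at most the optimal expected number of hits in $T$ stages from a known position. To see this, disclose the position every $T$ stages.

For unknown amplitudes on the ring, consider targets $X^{(n)}$ with independent uniform starts, independent motions, and i.i.d. $\mathcal N(\mu_0,\sigma_0^2)$ amplitudes. Returns in a shared cell add. We use the final-stage cost and gain from the oracle analysis in [1, Sec. IV]:

$$J_T=\mathbb E\sum_n\Big(\frac{\sigma^2}{\sigma_0^2}+\Lambda\sum_{t<T}w_t(X^{(n)}_t)\Big)^{-1},\qquad \Gamma_T=\frac{J_T(\text{uniform})}{J_T}.$$

For one target, $\sigma^2J_T$ is the mean squared error of an estimator that learns the track after sensing has ended. The policy itself receives no such information.

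To define $\kappa$, let $\varphi_n$ be the $\mathcal N(0,n)$ density. An *$m$-step rule* is a random sequence $(a_i,\xi_i)_{i\le m}$ with $a_i\in[0,2\sqrt m]$, in which $\xi_i$ is standard normal and independent of $(a_1,\dots,a_i,\xi_1,\dots,\xi_{i-1})$. A rule can be run on any inputs by drawing each $a_i$ from its conditional law. Set

$$v(m)=\sup_{\text{rules}}\frac1m\,\mathbb E\sum_{j<i\le m}\varphi_{i-j}(a_i-a_j)\,\xi_j,\qquad \kappa=\liminf_{m\to\infty}\frac{v(m)}{\log\sqrt m}.\tag{1}$$

## III. Search policies for faint targets

The policies in this section put the whole budget on one cell $a_t$ per stage. We write $y_t$ for the observation there.

A *sweep* is such a policy with a fixed duration $T$. It places its probes relative to a given center and uses only its own observations. If $L$ is its number of hits, its *intensity* is $T^{-1}\sum_x\mathbb E_xL$, where $x$ is the initial target position. On the ring, the intensity is the ratio of its expected hits to those of uniform allocation.

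### A. Nested policy

Fix $m\ge4$ and a rule whose value is within $1$ of $v(m)$. Let $T=m^J$. For $j<J$, divide time into level-$j$ *blocks* of $m^j$ stages, and group these into *windows* of $m$ blocks.

In every window, run an independent copy of the rule at one step per block. Its inputs are the normalized block sums $m^{-j/2}\sum y_t$. If $a_t^{(j)}$ is the level-$j$ position in force at stage $t$, probe

$$a_t=\Big\lfloor\sum_{j<J}\sqrt{\nu m^j}\,a^{(j)}_t\Big\rfloor .$$

All probes lie within $C\sqrt T$ of the origin.

**Lemma 1.** *On the line, let the $y_t$ be pure noise and put $h_t=\sum_{s<t}p_{t-s}(a_t-a_s)y_s$. For $t$ uniform on $\{0,\dots,T-1\}$,*

$$\|h_t-J\nu^{-1/2}v(m)\|_3\le CJ+C_m\sqrt J .$$

*Proof:* See Appendix B. ∎

### B. Amplification and tracking

Start from a level-0 sweep of duration $T_0$, and fix a large even integer $r$. A level-$n$ sweep has duration $T_n=r^{2n}T_0$ and probes within $\ell_n=\sqrt{T_n}$ of its center. Only levels with $\ell_n\le Q$ are used. The *score* of a sweep is $S=T_n^{-1/2}\sum y_t$.

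A level-$(n+1)$ sweep consists of $r^2/2$ *frames*, each made of two level-$n$ sweeps. The first sweep of a frame uses the common center. For $n=0$, so does the second. For $n\ge1$, the second keeps that center with probability $\Phi(S)$, where $S$ is the first score and $\Phi$ is the normal distribution function. Otherwise its center is shifted by a uniform element of $\{1,\dots,\lfloor\ell_{n+1}/2\rfloor\}$. This is a randomized form of the win-stay, lose-shift rule [11].

The tracker adapts the zooming idea of [12]. It keeps an anchor $a$ and a level $j\ge n_0$, and uses a large integer $M$. A *round* runs up to $M^3$ level-$j$ sweeps, centered at $a$ plus independent uniform integer offsets of size at most $\lceil M^2\ell_j\rceil$.

The round stops at the first *alarm*, meaning a score above $M$. The center of that sweep becomes the anchor, and the level drops by one unless it equals $n_0$. If there is no alarm, the anchor is kept and the level rises by one when possible.

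**Lemma 2.** *Suppose the level-0 sweep has intensity $H_0\ge1$ and probes within $\sqrt{T_0}$ of its center. Suppose also that its expected remaining hits, given any history and the current target position, are at most $C_0H_0\sqrt{T_0}$. There is $C_1=C_1(\nu,C_0)$ such that*

$$\ell:=C_1\sqrt{T_0}\,e^{C_1/(\vartheta H_0)}\le Q\quad\text{implies}\quad\eta(\beta,Q)\ge1/\ell .$$

*Proof:* See Appendix C. ∎

## IV. Performance bounds

### A. A cubic inequality

Let $\mathbb E_0$ denote expectation when all observations are pure noise. For a predictable real process $u_t\in\ell^2(\mathcal X)$, define

$$h_t^u(x)=\sum_{s<t}\sum_{x'}p_{t-s}(x-x')u_s(x')y_s(x'),\qquad \mathcal U=\mathbb E_0\sum_{t<T}\|u_t\|_2^3 .$$

**Proposition 1.** *As $T\to\infty$, uniformly in $Q$ and in $u$ with $\mathcal U<\infty$,*

$$\mathbb E_0\sum_{t<T}\sum_xu_t(x)^2h^u_t(x)\le\Big(\frac{\kappa+o(1)}{\sqrt\nu}\log\sqrt T+\frac{C\sqrt T}Q\Big)\mathcal U .$$

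*Proof:* See Appendix D. ∎

Thus, in this linear problem, neither splitting the effort among cells nor varying its total improves on the rules in (1) to first order.

To connect this with sensing, let

$$1+\epsilon_t(x)=\exp\big(\vartheta\sqrt{w_t(x)}\,y_t(x)-\vartheta^2w_t(x)/2\big).$$

The unnormalized posterior starts from the initial law $Z_0$ and obeys $Z_{t+1}=p_1*(Z_t(1+\epsilon_t))$. Hence

$$Z_t=p_t*Z_0+\sum_{s<t}p_{t-s}*(Z_s\epsilon_s),\qquad \mathbb E\,w_t(X_t)=\mathbb E_0\sum_xw_t(x)Z_t(x).\tag{2}$$

For $\vartheta\le1$ we can write

$$\epsilon_t(x)=\vartheta\sqrt{w_t(x)}\,\big(y_t(x)+\vartheta y'_t(x)\big).\tag{3}$$

Given the past, the $y'_t(x)$ are independent and centered under $\mathbb E_0$, with bounded third absolute moments.

### B. Known amplitude

**Proposition 2.** *Let $\beta\to0$, and fix $B\in[0,\infty)$ with $\kappa B<1$.*

*(a) If $T\to\infty$, $T\le Q^2$ and $\beta\log\sqrt T\to B$, then eventually every policy has at most $\sqrt T\log T$ expected hits in $T$ stages from a known position.*

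*(b) If $Q\to\infty$ and $\beta\log Q\to B$, then $\limsup Q\eta\le1/(1-\kappa B)$.*

*Proof:* See Appendix E. ∎

**Proposition 3.** *Let $\beta\to0$, $T'\to\infty$ and $\beta\log\sqrt{T'}\to B<\infty$, with $\kappa B<1$. There are nested policies of duration $T\le T'$, with $\log T\sim\log T'$, whose intensity on the line tends to $H=1/(1-\kappa B)$. The same holds on the ring if $T'\le Q^2/\log^2Q$.*

*Proof:* In this proof, expectations and norms are under $\mathbb E_0$ and include an average over $t<T$. Let $m\to\infty$ sufficiently slowly along a sequence attaining the limit inferior in (1). Lemma 1 then gives $\vartheta h\to\kappa B$ in $L^3$.

For a predictable scalar process $f$, write $h^f_t=\sum_{s<t}p_{t-s}(a_t-a_s)f_sy_s$. Proposition 1 gives

$$\vartheta\,\mathbb E f^2h^f\le(\kappa B+o(1))\,\mathbb E|f|^3.\tag{4}$$

Take $Z_0\equiv1$ and $z_t=Z_t(a_t)$, so that the intensity is $\mathbb Ez$. By (2), (3) and estimate (7) of Appendix A, $z=1+\vartheta h^z$ up to an $L^3$ error of $C\vartheta^2\log T\,\|z\|_3$. Multiplying by $z^2$ and using (4) shows that $\|z\|_3\le H+o(1)$.

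Thus $e=z-H$ is bounded in $L^3$. Since $1+\kappa BH=H$, we also have $e=\vartheta h^e+o(1)$ in $L^3$.

Fix $\delta>0$ and average (4) over the two choices $f=1\pm\delta e$. The left side becomes

$$\vartheta\mathbb Eh+\delta^2\vartheta\,\mathbb E(e^2h+2eh^e)=\kappa B+\delta^2(\kappa B+2)\mathbb Ee^2+o(1).$$

The right side is at most $\kappa B(1+3\delta^2\mathbb Ee^2+\delta^3\mathbb E|e|^3)+o(1)$. Therefore

$$2(1-\kappa B)\,\mathbb Ee^2\le\delta\,\mathbb E|e|^3+o(1).$$

As $\delta$ is arbitrary, $\|e\|_2\to0$ and $\mathbb Ez\to H$.

On the ring, all probes eventually lie within $Q/8$ of the origin. For a start with $|x|\le Q/4$, the ring and line experiments agree unless the target travels a distance $Q/8$. For any other start, a hit requires traveling $|x|/2$. By the maximal Hoeffding inequality, the two intensities differ by at most $CQe^{-c\log^2Q}$. ∎

**Theorem 1.** *The limit inferior in (1) is a limit, and $0<\kappa\le1/\pi$. Under Assumption 1, let $\beta\to0$, $Q\to\infty$ and $\beta\log Q\to B\in[0,\infty]$, where $Q=\infty$ is allowed. Then*

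$$Q\,\eta(\beta,Q)\to\frac1{1-\kappa B}\quad\text{if }\kappa B<1,\qquad\qquad \beta\log\frac1{\eta(\beta,Q)}\to\frac1\kappa\quad\text{if }\kappa B>1 .$$

*Proof:* Constant positions show that $v(m)\ge0$. Fourier inversion and orthogonality of martingale differences give

$$v(m)\le\frac1{2\pi}\int_{\mathbb R}\Big(\sum_{n=1}^me^{-q^2n}\Big)^{1/2}dq\le\frac1\pi\log\sqrt m+C .$$

Comparing Lemma 1 with Proposition 1 as $J\to\infty$ gives $v(m)\le\kappa\log\sqrt m+C$. Hence the limit exists.

Lemma 2, applied to a single probe with $T_0=H_0=1$, gives $\eta(\beta,\infty)\ge ce^{-C/\beta}$. If $\kappa$ were zero, Proposition 2(a) and (F3) would give $\beta\log(1/\eta(\beta,\infty))\to\infty$. So $\kappa>0$.

The case $\kappa B<1$ follows from Propositions 2(b) and 3 together with (F2).

Now let $\kappa B>1$. Fix $B'\in(0,1/\kappa)$ and set $T'=\lfloor e^{2B'/\beta}\rfloor$. Proposition 2(a) and (F3) give $\liminf\beta\log(1/\eta)\ge B'$.

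For the other direction, take the nested policy of Proposition 3, of duration $T$. Repeat it $\lceil\log^2T\rceil$ times at one center. This is a level-0 sweep with intensity $H_0\to1/(1-\kappa B')$.

By Proposition 2(a), the current and next repetitions contribute at most $2\sqrt T\log T$ expected hits. The $i$th repetition after those contributes at most $C(iT)^{-1/2}H_0T$. So Lemma 2 applies with $C_0=C_0(\nu)$, and

$$\beta\log\ell\to B'+C_1(1-\kappa B')/\sqrt\nu .$$

For $B'$ near $1/\kappa$ this limit is below $B$, so eventually $\ell\le Q$. Letting $B'\uparrow1/\kappa$ completes the proof. ∎

*Remark.* On the ring, the threshold amplitude is $|\theta|\sim\sigma\sqrt{1-\pi_0}/(\kappa\sqrt\Lambda\log Q)$. A fixed factor below it, adaptation gains only a bounded factor in hits. A fixed factor above it, adaptation gains a power of $Q$.

### C. Gaussian amplitude

Put $\mu=\mu_0/\sigma_0$ and $\rho=\sigma_0\sqrt\Lambda/(\sigma\sqrt\nu)$, so that $\beta=\rho|\theta|/\sigma_0$. Define

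$$\Gamma^*=\Big(\mathbb E_\theta\frac1{Q\eta(\beta,Q)}\Big)^{-1}.$$

**Theorem 2.** *Under Assumption 1, on the ring, $\Gamma_T\le\Gamma^*$ for every policy, every horizon and every number of independent targets. For one target, the optimal $\Gamma_T$ tends to $\Gamma^*$ as $T\to\infty$.*

*If $\mu$ and $\varepsilon>0$ are fixed, $Q\to\infty$, $\rho\log Q\to\infty$ and $\rho\le Q^{1-\varepsilon}$, then*

$$\Gamma^*\sim\kappa\sqrt{2\pi}\;e^{\mu^2/2}\,\rho\log Q .\tag{5}$$

*Proof:* Condition on all amplitudes and on all tracks but one. By (F2), the remaining target has at most $T\eta$ expected hits. By Jensen's inequality and $Q\eta\ge1$, its cost is at least $1/(Q\eta)$ times its cost under uniform allocation. This proves $\Gamma_T\le\Gamma^*$.

For attainability, fix $Q$ and $\delta>0$. The expected hit fraction of a fixed finite-horizon policy is continuous in $\theta$. By (F2), $\eta$ is the supremum of these functions, and hence of countably many of them. So there is a finite list of policies, including uniform allocation, whose hit fractions $\eta_i$ satisfy $\mathbb E[1/\max_i\eta_i]\le\mathbb E[1/\eta]+\delta$.

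Spend the first $\lceil\delta T\rceil$ stages on uniform allocation. The rescaled mean of those observations estimates $\theta$ consistently. Then repeat the listed policy that is best for this estimate, with independent uniform rotations.

The realized hit fraction is always at least $\delta/Q$. By the law of large numbers, it is at least $(1-\delta)\max_i\eta_i(\theta)-o(1)$ in probability. Bounded convergence, followed by $\delta\to0$, proves attainability.

Finally, let $A=\rho\log Q$. The variable $B=\beta\log Q$ has density $[\varphi_1(\mu-B/A)+\varphi_1(\mu+B/A)]/A$. Fix $B_0>\max(1,2/\varepsilon)/\kappa$. By (F1) and Theorem 1, the range $B>B_0$ contributes at most $Q^{-1+\varepsilon/2}=o(1/A)$ to $1/\Gamma^*$. On $[0,B_0]$, dominated convergence applies and gives

$$\frac A{\Gamma^*}\to2\varphi_1(\mu)\int_0^{1/\kappa}(1-\kappa B)\,dB=\frac{\varphi_1(\mu)}\kappa .\qquad∎$$

## V. Discussion and future work

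For one target, the oracle gain is of order $Q$. By (5), the optimal gain is of order $\log Q$ at a fixed budget, and of order $\sqrt Q\log Q$ at a fixed per-cell SNR $\Lambda/(Q\sigma^2)$. In the latter normalization, which is that of [1], Theorem 2 improves the order of the oracle bound whenever there are $o(\sqrt Q/\log Q)$ targets. Replacing $\kappa$ by $1/\pi$ makes the asymptotic upper bound explicit.

The factor $e^{\mu^2/2}$ is very large at the value $\mu=6$ used in [1], so (5) does not conflict with the simulations reported there. The numerical value of $\kappa$ remains open. We have not treated attainability for several targets, time-varying amplitudes, or higher dimensions.

## Appendix A: Basic estimates

Let $\chi(k)=1-\nu(1-\cos k)$, so that $|\chi(k)|\le e^{-ck^2}$ on $[-\pi,\pi]$. Then $p_n(x)=\int\chi(k)^ne^{ikx}\,\bar dk$. Here $\bar dk$ is the uniform probability measure on $[-\pi,\pi]$ for the line, and on the $Q$ Fourier frequencies for the ring. Consequently $\max p_n\le C\max((n+1)^{-1/2},1/Q)$, and $\max p_n\le(1+Ce^{-cn/Q^2})/Q$ for $n\ge Q^2$.

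The inequalities of Burkholder [13] and Minkowski give $\|\sum d_i\|_3\le C(\sum\|d_i\|_3^2)^{1/2}$ for martingale differences. Put $\gamma_s=(\mathbb E_0\|u_s\|_2^3)^{1/3}$. For a deterministic sequence $(c_n)$ and predictable $|\psi_s(x)|\le1$, we obtain

$$\Big\|\sum_{s<t}c_{t-s}\sum_x\psi_s(x)u_s(x)y_s(x)\Big\|_3\le C\Big(\sum_{s<t}|c_{t-s}|^2\gamma_s^2\Big)^{1/2}.\tag{6}$$

By Young's inequality, the $\ell^3$ norm in $t$ of the right side is at most $C\|c\|_2\,\mathcal U^{1/3}$. Integrating over frequencies yields

$$\Big(\sum_{t<T}\mathbb E_0\sup_x|h_t^u(x)|^3\Big)^{1/3}\le C\big(\log T+\sqrt T/Q\big)\,\mathcal U^{1/3}.\tag{7}$$

Both estimates also hold with $y'$ in place of $y$.

Next, divide time into blocks of length $b$, and let $t$ be the $d$th stage of its block. Let $\bar n$ be the number of block boundaries between $t-n$ and $t$, and put $q=k\sqrt{\nu b}$. With norms taken over $n\ge d$,

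$$\int_{\mathbb R}\Big(\big\|\chi(k)^n\mathbf 1_{|k|\le\pi}-e^{-q^2\bar n/2}\big\|_2+|q|\,\big\|e^{-q^2\bar n/2}\big\|_2\Big)dk\le C\Big(1+\log\frac bd\Big).\tag{8}$$

To prove this, note that $\|e^{-q^2\bar n/2}\|_2=\sqrt b\,(e^{q^2}-1)^{-1/2}$. For $|q|\le1$, the first norm in (8) is at most $Cq^2/|k|$, because $|\bar n-n/b|\le1$ and $\log\chi(k)=-\nu k^2/2+O(k^4)$ near zero. For $|q|>1$, use the triangle inequality and $\|\chi^n\|_2\le Ce^{-ck^2d}/|k|$.

Together with (6), estimate (8) controls the replacement of $p_n(x-x')$ by $(\nu b)^{-1/2}\varphi_{\bar n}(z-z')$, where $z,z'$ are within a constant of $x/\sqrt{\nu b}$ and $x'/\sqrt{\nu b}$. The second term in (8) accounts for the resulting phase errors, which are $O(|q|)$.

## Appendix B: Proof of Lemma 1

Write $h_t=\sum_jh_t^{(j)}$, where $h^{(j)}_t$ collects the stages in earlier blocks of the level-$j$ window containing $t$. Let $b=m^j$. Throughout that window,

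$$a_s=a_*+\sqrt{\nu b}\,\big(a_s^{(j)}+O(1)\big),$$

where $a_*$ is known at the start of the window and the $O(1)$ is uniform in $m$.

Let $Y_j=\sum_{i'<i}\varphi_{i-i'}(a_i-a_{i'})\xi_{i'}$ be the reward of this window's rule at the step $i$ containing $t$. Estimates (6) and (8), averaged over the uniform position $d$, give $\|h_t^{(j)}-\nu^{-1/2}Y_j\|_3\le C$.

The base-$m$ digits of $t$ are independent. Given $t$, the variables $Y_j$ use disjoint observations and independent copies of the rule. They are therefore i.i.d., with mean within $1$ of $v(m)$ and third moment at most $C_m$. The martingale estimate of Appendix A finishes the proof. ∎

## Appendix C: Proof of Lemma 2

Constants here may depend on $C_0$. For a level-$n$ sweep centered at $0$, let $H_n$ be the intensity, and put

$$f_n(x)=\mathbb E_xL,\qquad D_n=H_n\ell_n,\qquad g_n=\vartheta H_n .$$

Let $R_n$ be the supremum of the conditional expected remaining hits. The score is $S=N+\vartheta L/\ell_n$, where $N$ is standard normal and independent of the target path. Since counting measure is invariant for the walk, a sweep has the same intensity as each of its frames.

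**Regularity.** Let $n\ge1$, and assume inductively that $H_0=H_1\le\dots\le H_n$. The current and next frames contribute at most $4R_{n-1}$ expected hits. The $i$th frame after those contributes at most $C(iT_{n-1})^{-1/2}H_nT_{n-1}$. Thus $R_n\le4R_{n-1}+CD_n$. For $r\ge8$ this gives $R_n\le CD_n$, with $C$ independent of $r$ and $n$.

The expected-hit function of one frame has total mass $2H_nT_{n-1}$. By Kolmogorov's inequality, its mass outside $|x|\le2\ell_n$ is at most

$$CR_{n-1}\sum_{|x|>2\ell_n}\frac{T_{n-1}}{x^2}\le \frac{CH_nT_{n-1}}r .$$

For large $r$ this is at most half the total. Apply the local central limit theorem to the frames in the second half of the sweep. For each fixed $A$ and all sufficiently large $r$,

$$f_n(x)\ge c_AD_n\qquad(|x|\le A\ell_n).\tag{9}$$

Since $\mathbb E_xL^2\le2R_n\mathbb E_xL$, the Paley–Zygmund inequality gives

$$\mathbb P_x(L\ge c_0D_n)\ge c_0\qquad(|x|\le\ell_n),\tag{10}$$

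where $c_0>0$ does not depend on $r$ or $n$.

**Amplification.** Let $X'$ be the target position at the start of the second sweep in a frame. Let $\bar f_n$ be $f_n$ averaged over the random shift. If $S$ were replaced by $N$, the second center would be independent of the target and the frame would have intensity $H_n$. Hence

$$2T_n(H_{n+1}-H_n)=\sum_x\mathbb E_x\big[(\Phi(S)-\Phi(N))\,(f_n-\bar f_n)(X')\big].$$

Always $S\ge N$. Choose $A$ so that, for $|x|\le\ell_n$, the event $\{|N|\le A,\ |X'|\le A\ell_n\}$ has probability at least $1-c_0/2$. By (9) and (10), the $f_n$ term is at least $c\min(g_n,1)H_nT_n$.

For the other term, $\bar f_n\le CH_nT_n/(r\ell_n)$ and

$$\sum_x\mathbb E_x[\Phi(S)-\Phi(N)]\le\min\Big(g_n\ell_n,\ \sum_x\mathbb P_x(L>0)\Big)\le C\min(g_n,1)\,\ell_n .$$

Fixing $r$ large therefore gives $g_{n+1}\ge g_n(1+c\min(g_n,1))$, which closes the induction.

While $g_n\le1$, its reciprocal falls by a constant at each level. Afterwards $g_n$ grows geometrically. Thus $c_0g_n>2M$ at every available level $n\ge n_0:=\lceil C/(\vartheta H_0)+C_M\rceil$. Put $\ell_*=\ell_{n_0}$ and suppose $\ell_*\le Q$.

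**Tracking.** At the start of a round, define

$$z=\frac{|X-a|}{M^2\ell_j},\qquad V=\ell_j^2\,(1+2^7r^2z^4).$$

Call the round *covered* if $z\le1/2$. The top level on a ring is always covered once $M^2\ge r$. Let $W$ be the maximal displacement of the target over $M^3T_j$ stages, and put $\delta=(\ell_j+2W)/(M^2\ell_j)$. Then $\mathbb E\delta^4\le C/M^2$.

Imagine that all $M^3$ sweeps are run. Call the round *bad* if some sweep has $|N|>M$, or if the round is covered and no sweep has $L\ge c_0D_j$. In a covered round, while the displacement is below $M^2\ell_j/4$, each sweep has conditional probability at least $c/M^2$ of achieving $L\ge c_0D_j$, by (10). So a round is bad with probability at most $C/M$.

In a round that is not bad, the next value $V'$ satisfies one of two bounds.

- If there is an alarm, that sweep had a hit. The new error is at most $\ell_j+2W$, so $V'\le\ell_*^2+V/r^2+C_r\delta^4\ell_j^2$.
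- If there is no alarm, the round was not covered and the level rises. Then $V'\le r^2\ell_j^2+2^{10}(z^4+\delta^4)\ell_j^2\le V/4+C\delta^4\ell_j^2$.

In every round, $V'\le C_r(V+\delta^4\ell_j^2)$. For large fixed $M$ we conclude that

$$\mathbb E[V'\mid\text{past}]\le\ell_*^2+V/2 .$$

So for large $i$, round $i$ has $\mathbb EV\le3\ell_*^2$ and expected starting time at most $3M^3\ell_*^2i$. Suppose also that $i\le T/(24M^3\ell_*^2)$. By Markov's inequality, with probability at least $1/2$ this round starts by time $T/2$ and has $V<r^2\ell_*^2$.

It is then covered and at level $n_0$. By (9), its first sweep has at least $c\ell_*/M^2$ expected hits. Summing over $i$ and letting $T\to\infty$ gives $\eta\ge c_M/\ell_*$, which proves the lemma. ∎

## Appendix D: Proof of Proposition 1

We first show that a rule can imitate divided effort whose total rate is nearly constant. The construction uses the idea behind Knight's theorem [14, Ch. V].

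**Lemma 3.** *Let $m$ be large. Let $M_z$, for integers $0\le z\le2\sqrt m$, be orthogonal continuous martingales on $[0,m]$ with brackets $A_z$ in $L^{3/2}$. Put $\alpha_l=\sum_z(A_z(l+1)-A_z(l))$ for $0\le l<m$, and define*

$$Y(l,a)=\sum_z\int_1^l\varphi_{l-\lfloor s\rfloor}(a-z)\,dM_z(s),\qquad W=\sum_{l=1}^{m-1}\sum_a\big(A_a(l+1)-A_a(l)\big)Y(l,a).$$

*With $\Delta=\sum_l\alpha_l^{3/2}-m^{-1/2}(\sum_l\alpha_l)^{3/2}\ge0$ and $e_m=\sqrt{\log m\,\log\log m}$,*

$$\mathbb EW\le m\,(v(m)+Ce_m)\,\mathbb E\alpha_0^{3/2}+C_m(\mathbb E\Delta)^{2/3}\Big(\mathbb E\sum_l\alpha_l^{3/2}\Big)^{1/3}.\tag{11}$$

*Proof:* Let $G$ be the event that $\alpha_0>0$ and $|\alpha_l/\alpha_0-1|\le1/m$ for all $l$. Off $G$, homogeneity, strict convexity and compactness give $(\sum\alpha_l)^{3/2}\le C_m\Delta$. Since $|W|\le(\sum\alpha_l)\max|Y|$, the Hölder and Burkholder–Davis–Gundy inequalities bound $\mathbb E[|W|;G^c]$ by the last term of (11).

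Now condition on the past at time $1$, with $\alpha_0>0$, and rescale so that $\alpha_0=1$.

*Constructing a rule.* Extend the process to time $2m$ by running a fresh standard Brownian motion in cell $0$ only. Draw independent uniform phases $U_z\in[0,1]$ and add them to the filtration.

Cell $z$ begins a new *unit* whenever $A_z-A_z(1)$ reaches a point of $U_z+\{0,1,\dots\}$. The unit lasts until that bracket has grown by $1$. Number the units by their starting times $\tau_i$, and let $a_i$ be their cells. Then $\tau_m\le2m$. After time $2m$, complete any unfinished units with fresh Brownian motions.

Let $N^i$ be the part of $M_{a_i}$ accumulated during unit $i$, and let $\xi_i$ be its final value. The $N^i$ are orthogonal and have final brackets $1$. Stop the bounded martingale

$$\exp\sum_{j\le i}\Big(\mathrm i\lambda_jN^j+\tfrac12\lambda_j^2\langle N^j\rangle\Big)$$

at $\tau_i$. The conditional characteristic function of $(\xi_1,\dots,\xi_i)$ then depends on $\lambda_i$ only through the factor $e^{-\lambda_i^2/2}$. Thus $(a_i,\xi_i)_{i\le m}$ is a rule.

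The conditional mean of $\xi_j$ at time $\tau_i$ is $N^j(\tau_i)$. Consequently

$$W':=\sum_{j<i\le m}\varphi_{i-j}(a_i-a_j)N^j(\tau_i)\quad\text{satisfies}\quad\mathbb EW'\le mv(m),\quad\|W'\|_3\le Cm^2.$$

Also, $W'':=\sum_{i:\tau_i<m}Y(\lfloor\tau_i\rfloor,a_i)$ has mean $W$ over the phases. It remains to compare $W'$ and $W''$ on $G$.

*Comparing clocks.* On $G$, the total bracket over $[s,\tau]\subset[1,2m]$ is $\tau-s+O(1)$. Given the martingales, the numbers of units begun by different cells in this interval are independent. Each is within $1$ of its mean and has variance at most its mean.

Let $n(\tau)$ count the units begun by time $\tau$. Bernstein's inequality at integer times and monotonicity give, with probability $1-O(m^{-10})$,

$$|n(\tau)-n(s)-(\tau-s)|\le C(1+\sqrt{\tau-s})\log m\qquad(1\le s\le\tau\le2m).\tag{12}$$

*Comparing fields.* Let $j(z,s)$ be the unit active in cell $z$ at time $s$. For each fixed triple $(i,l,a)$, consider the martingale

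$$\sum_z\int_1^\tau\big[\varphi_{l-\lfloor s\rfloor}(a-z)-\varphi_{i-j(z,s)}(a-z)\big]dM_z(s),$$

where a term with a nonpositive or undefined index is zero. We claim that on $G$, when (12) holds, its bracket at $\tau=\tau_i$ is at most $C\log\log m$ for $l=\lfloor\tau_i\rfloor$.

Lags $\tau-s\le2\log^4m$ carry bracket mass $O(\log^4m)$. Each unit time interval carries mass at most $2$, and each unit carries mass at most $1$. Since $\varphi_n^2\le1/n$, these lags contribute $O(\log\log m)$.

For lags in $[U,2U]$ with $U\ge\log^4m$, the total mass is $O(U)$, and both kernels are $O(U^{-1/2})$ by (12). Split the points $(z,s)$ into three classes.

1. The active unit began at most $U^{0.8}$ before $s$. By (12), the two kernel indices differ by $O(U^{0.8})$. The kernels therefore differ by $O(U^{-0.7})$, and the contribution is $O(U^{-0.4})$.
2. The remaining points with $|z-a|\le U^{0.6}$. Each cell has $O(U^{0.2})$ units lasting longer than $U^{0.8}$ that meet this time range, plus its initial piece. The mass is $O(U^{0.8})$, and the contribution is $O(U^{-0.2})$.
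3. The remaining points with $|z-a|>U^{0.6}$. Since $\varphi_n(x)\le1/|x|$ for every $n$, the contribution is $O(U^{-0.2})$.

Summing over dyadic $U$ proves the claim.

A continuous martingale started at zero reaches size $x$ with bracket at most $V$ with probability at most $2e^{-x^2/(2V)}$. Apply this to the $O(m^3)$ triples and to the fields $Y$, whose brackets on $G$ are $O(\log m)$. On $G$, outside probability $O(m^{-10})$, the $i$th term of $W'$ is within $Ce_m$ of $Y(\lfloor\tau_i\rfloor,a_i)$ for every $i\le m$, and $\max|Y|\le C\log m$.

By (12), only $O(\sqrt m\log m)$ terms of $W'$ and $W''$ are unmatched. Both sums have $L^2$ norm $O(m^2)$ on $G$, so the exceptional event is negligible. Therefore

$$\mathbb E[W;G]\le mv(m)+Cme_m+\mathbb E[|W'|;G^c].$$

Multiply by $\alpha_0^{3/2}$ and remove the conditioning. By Hölder's inequality, the last term is at most $\|\alpha_0\mathbf 1_{G^c}\|_{3/2}\,\|\alpha_0^{1/2}W'\|_3$. This is absorbed in the last term of (11). ∎

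We now prove the proposition. Let $\mathcal R[K]$ be its left side with $p_{t-s}(x-x')$ replaced by a kernel $K$. By (6) and Hölder's inequality,

$$\big|\mathcal R[c_{t-s}\psi(x)\psi'(x')]\big|\le C\|c\|_2\|\psi\|_\infty\|\psi'\|_\infty\,\mathcal U .\tag{13}$$

We say that a change of kernel *costs* $E$ if it changes $\mathcal R$ by at most $E\,\mathcal U$. Steps 1–3 treat the line.

**Step 1: separating scales.** Fix a large $m$ and put $J=\lceil\log T/\log m\rceil$. Extend $u$ by zero outside $[0,T)$. Shift the grid of blocks and windows by an independent uniform element of $\{0,\dots,m^J-1\}$. All costs below are averaged over this shift.

Assign a pair $s<t$ to level $j<J$ if the two stages lie in different blocks of one level-$j$ window and $s$ is not in its first block. A pair has at most one level.

A pair with lag $n$ is unassigned with probability at most

$$\frac n{m^J}+\sum_{j:\,m^{j+1}>n}\frac{\min(n,m^j)}{m^{j+1}}\le\frac nT+\frac3m .$$

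Integrating (13) over frequencies shows that discarding unassigned pairs costs at most $C+C(\log T)/m\le CJ$.

**Step 2: confining positions.** Fix a level, and put $b=m^j$ and $\tilde x=x/\sqrt{\nu b}$. On the pairs of this level, replace the kernel by $(\nu b)^{-1/2}\varphi_{\bar n}(\tilde x-\tilde x')$. For each position of $t$ in its window, the time factors depend only on the lag. So (8) and (13) show that this replacement costs $C$.

Cut the real line into intervals of length $\sqrt m$ with a uniform offset. Let $\zeta_0(x)$ be the position of $\tilde x$ within its interval. Add an independent uniform $[0,\sqrt m]$ variable for each interval, obtaining $\zeta(x)\in[0,2\sqrt m]$. The average of $e^{iq(\zeta(x)-\zeta(x'))}$ is

$$(1-d_q)\,\mathbb Ee^{i(q+Y)(\tilde x-\tilde x')}+d_q\,\mathbb Ee^{iq(\zeta_0(x)-\zeta_0(x'))}.$$

Here $0\le d_q\le\min(1,4/(mq^2))$. The variable $Y$ has the Fejér law with characteristic function $(1-|x|/\sqrt m)_+$, so $\mathbb E|Y|^{1/2}\le Cm^{-1/4}$.

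By (13), the terms containing $d_q$ cost at most $C\sqrt m\int d_q\,dq\le C$. For the remaining term, put $F(q)=\min(\sqrt m,1/|q|)\,|q|^{-1/2}$. Differentiation in $q$ and the triangle inequality give

$$\big\|e^{-q^2n/2}-e^{-(q+Y)^2n/2}\big\|_{\ell^2(1\le n\le m)}\le C|Y|^{1/2}\big(F(q)+F(q+Y)\big).$$

Since $\int F\le Cm^{1/4}$, changing $q$ to $q+Y$ in the time factor also costs $C$.

Thus replacing $\tilde x$ by $\zeta(x)$ costs $C$ on average. By (8), so does rounding to $z(x)=\lfloor\zeta(x)\rfloor$.

**Step 3: summing over scales.** Fix the shift and the maps $z$. Realize the $y_t(x)$ as increments of independent Brownian motions $B_x$, and put $M_z=\sum_{x:z(x)=z}\int u(x)\,dB_x$. With time measured in blocks, each level-$j$ window contributes $(\nu b)^{-1/2}\mathbb EW$, with $W$ as in Lemma 3.

Define

$$\mathcal U_j=m^{-j/2}\,\mathbb E_0\sum_{\text{level-}j\text{ blocks}}\Big(\sum_{t\in\text{block}}\|u_t\|_2^2\Big)^{3/2}.$$

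Then $\mathcal U_0=\mathcal U$, and $b^{-1/2}\sum_{\text{windows}}\mathbb E\Delta=\mathcal U_j-\mathcal U_{j+1}\ge0$. By Hölder's inequality and telescoping, the last terms of (11) total at most

$$C_m\,\mathcal U^{1/3}\sum_{j<J}(\mathcal U_j-\mathcal U_{j+1})^{2/3}\le C_mJ^{1/3}\,\mathcal U .$$

For the main terms, $b^{-1/2}\alpha_0^{3/2}$ is at most the sum of $\|u_t\|_2^3$ over the first block. Each stage lies in a first block with probability $1/m$. Averaging over the shift gives

$$\mathcal R[p]\le\Big(\frac{J\,(v(m)+Ce_m)}{\sqrt\nu}+C_mJ^{1/3}\Big)\mathcal U .$$

Let $T\to\infty$, and then let $m\to\infty$ along a sequence attaining the limit inferior in (1). Since $e_m=o(\log m)$, this proves the proposition on the line.

**Step 4: the ring.** Cut the ring at a uniform edge and apply the result for the line. The averaged line kernel is the periodization of $p_n(x)(1-|x|/Q)_+$. Its Fourier coefficient at $k$ is $\mathbb E\chi(k+Y)^n$, where $Y\in[-\pi,\pi]$ has the Fejér density, bounded by $C\min(Q,1/(QY^2))$.

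By (13), passing to the ring kernel costs at most

$$C\int\mathbb E\big\|\chi(k)^n-\chi(k+Y)^n\big\|_{\ell^2(1\le n\le T)}\,\bar dk .$$

The frequency $k=0$ contributes $C\sqrt T/Q$. For $k=2\pi i/Q\ne0$, with distances taken modulo $2\pi$, there are two cases.

- If $|k+Y|\ge|k|/2$, the norm is at most $C|k|^{-3/2}|Y|^{1/2}$.
- Otherwise, the norm is at most $CT^{1/4}|k+Y|^{-1/2}$ and the density is at most $C/(Qk^2)$.

The expectation is therefore at most $C(Q+T^{1/4}Q^{1/2})|i|^{-3/2}$. The total cost is at most $C(1+\sqrt T/Q)$. ∎

## Appendix E: Proof of Proposition 2

In case (b), take $T=nQ^2$ with $n=\lceil(\log Q)^{3/2}\rceil$. In both cases start from a known position, and define

$$\omega_t=\min(t+1,Q^2)^{1/6},\qquad\Omega=\sum_{t<T}\omega_t^{-6}\le1+\log T+T/Q^2 .$$

Then $\beta\log\sqrt T\to B$ and $\beta^2\Omega\to0$. Set

$$u_t=\omega_t\sqrt{w_t}\,Z_t,\qquad S^3=\mathbb E_0\sum_{t<T}\sum_xw_t(x)\big(\omega_tZ_t(x)\big)^3<\infty .$$

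Jensen's inequality gives $\mathcal U\le S^3$. By (2) and (3),

$$\omega_tZ_t=\omega_tp_t+\vartheta h^u_t+\vartheta^2h'_t+E_t,\qquad E_t=\sum_{s<t}(\omega_t-\omega_s)\,p_{t-s}*(Z_s\epsilon_s),\tag{14}$$

where $h'$ is $h^u$ with $y'$ in place of $y$.

Since $\omega_t-\omega_s\le\omega_t(t-s)/(t+1)$, we have

$$|\chi(k)|^{t-s}(\omega_t-\omega_s)\le C\omega_t\min\big(1,1/(k^2(t+1))\big).$$

The integral of this minimum against $\bar dk$ is at most $C\omega_t^{-3}$. By (6) and Hölder's inequality,

$$\big\|\sup_x|E_t(x)|\big\|_3\le C\vartheta\,\omega_t^{-2}\Big(\sum_s\gamma_s^2\omega_s^{-2}\Big)^{1/2}\le C\vartheta\,\omega_t^{-2}\,\Omega^{1/6}S .$$

The $\ell^3$ norm of this bound in $t$ is $C\vartheta\sqrt\Omega\,S=o(S)$. By (7), the term $\vartheta^2h'$ is also $o(S)$ in this norm.

Multiply (14) by $u_t(x)^2$, sum over $t$ and $x$, and take expectations. Proposition 1 and Hölder's inequality give

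$$(1-\kappa B-o(1))\,S\le\Big(\sum_{t<T}(\omega_t\max p_t)^3\Big)^{1/3}.\tag{15}$$

By (2) and Hölder's inequality, the expected number of hits is at most $S\,(\sum_{t<T}\omega_t^{-3/2})^{2/3}$.

In case (a), the sum in (15) is $O(\log T)$, and $\sum\omega_t^{-3/2}=O(T^{3/4})$. The expected hits are at most $C_B\sqrt T(\log T)^{1/3}$, which is eventually below $\sqrt T\log T$.

In case (b), the sum in (15) is at most $n+C\log Q=(1+o(1))n$, and $\sum\omega_t^{-3/2}\le(n+C)Q^{3/2}$. The expected hits are at most $(1+o(1))\,T/(Q(1-\kappa B))$. Now apply (F3). ∎
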